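\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xcolor}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue!60!black,citecolor=blue!60!black,urlcolor=blue!60!black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\aux}{\mathrm{aux}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{An Elementary Proof of Reverse Transportation and Harnack Inequalities for Non-convex Underdamped Langevin}
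\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the dimension-free inequality
\[
    \KL(\delta_zP_t|\delta_{z'}P_t)\leq C\e^{-\chi t}|z-z'|(\Rc\vee|z-z'|),\qquad t>\delta,
\]
which Habring and Nagler obtained for the underdamped Langevin semigroup $P_t$ of a potential that is strongly convex outside a ball. Earlier arguments rest on a Wasserstein contraction theorem proved by reflection coupling. Ours needs only synchronous coupling, one application of Girsanov's theorem with a bounded drift, and a one-line modification of a transport plan. The constants are explicit, and the condition on the friction is relaxed from $\gamma^2>2(L+m)^2/m$ to $\gamma^2\geq 2L$.
\end{abstract}

\section{Introduction}
This article concerns the underdamped Langevin dynamics $Z_t=(X_t,V_t)$ in $\R^{2d}$,
\begin{equation}\label{eq:uld}
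    \begin{cases}
        \dd X_t = V_t\,\dd t\\
        \dd V_t = \{-\gamma V_t-\nabla U(X_t)\}\,\dd t+\sqrt{2\gamma}\,\dd W_t,
    \end{cases}\tag{ULD}
\end{equation}
where $\gamma>0$ is the friction, $(W_t)_t$ is a Brownian motion, and the potential $U$ may fail to be convex on a ball. Let $P_t$ be the associated semigroup. \citet[Theorem 4.1]{HN} showed that for sufficiently large friction and every $\delta>0$ the \emph{reverse transportation inequality}
\begin{equation}\label{eq:rti}
    \KL(\delta_zP_t|\delta_{z'}P_t)\leq C\e^{-\chi t}|z-z'|(\Rc\vee|z-z'|),\qquad z,z'\in\R^{2d},\ t>\delta,
\end{equation}
holds with constants that do not depend on $d$. Its dual form is a log-Harnack inequality, see Section~\ref{sec:harnack}. Our purpose is to prove~\eqref{eq:rti} by elementary means.

There are two obvious ways to couple the laws in~\eqref{eq:rti}, and each has a defect. Synchronous coupling keeps the two copies within a dimension-free distance, but does not make them meet. Maximal coupling makes them meet with a dimension-free probability, but does not say how far apart they are when it fails, so that the attempt cannot be repeated.

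The observation behind our proof is that the two properties can always be had at once. If two measures have common mass $a$ and can be coupled within distance $r$, then they can be coupled within distance $2r$ so that they agree with probability at least $a/2$. The factor $2$ in the distance is harmless, because synchronous coupling contracts large distances. The attempt can therefore be repeated indefinitely, and each repetition reduces the bound on the divergence by a fixed factor.

\section{Related Work and Contributions}
\paragraph{Underdamped Langevin}
For strongly convex potentials and large enough friction, synchronous coupling is contractive in a twisted norm~\citep{CCBJ,DRD}. Non-convex potentials were treated by \citet{EGZ} with a combination of reflection and synchronous coupling, and \citet{Schuh} obtained a dimension-free contraction in Wasserstein-1 distance. The latter proof approximates a coupling that is sticky on a hyperplane and measures its progress by a concave function of a distance glued together from two norms. An older route to exponential convergence is to repeat attempts at exact coupling, as in the theorems of Doeblin and Harris (see~\citep{HM}). Our iteration is of this kind, with a bound on the distance between the two copies in place of a Lyapunov function.

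\paragraph{Reverse transportation and Harnack inequalities}
The use of an auxiliary process and Girsanov's theorem to prove Harnack inequalities is due to \citet{ATW}. \citet{GW} adapted it to degenerate noise by letting the auxiliary process differ from the original one by a deterministic function. Lemma~\ref{lem:bridge} below is their argument with a different choice of that function. Bounds that decay in time were proved for convex potentials in~\citep{ACZ}.

The two closest works are~\citep{HN} and~\citep{LMW}. In~\citep{HN}, inequality~\eqref{eq:rti} is obtained from the contraction theorem of~\citep{Schuh}, an almost sure bound for the coupling used in that theorem, and the singular feedback drift of~\citep{ACZ}. \citet{LMW} show by $L^1$--$L^p$ interpolation that Wasserstein-1 contraction and a short-time R\'enyi bound imply a decaying R\'enyi bound which, at bounded distances, is quadratic in $|z-z'|$. For~\eqref{eq:uld} they take these two inputs from~\citep{EGZ,Schuh} and~\citep{ACZ}, see their Remark~1.4. Our last step, a geometric mean of a decaying and a non-decaying bound, is a rudimentary form of such an interpolation. For the overdamped dynamics, \citet{Lu} also combines a coupling at bounded distance with short-time density estimates. There they yield uniform log-Sobolev inequalities, and decay follows by hypercontractivity.

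\paragraph{Contributions}
We prove~\eqref{eq:rti} without reflection coupling, concave distance functions or singular drifts, and without quoting any contraction or regularization result for~\eqref{eq:uld}. Their place is taken by Lemma~\ref{lem:reroute}. The exchange of mass in its proof is classical: it is the reason why optimal plans for a metric cost can leave common mass in place (see, e.g.,~\citep{BC}), and optimal couplings of Markov chains are modified in a similar spirit in~\citep[Lemma 4]{MS}. The point here is that exchanging only half of the common mass, in a single step, at most doubles the maximal displacement, and that this is enough for dimension-free decay. The proof also covers a wider range of frictions than~\citep{HN}.

\section{Notation and Assumptions}
\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm. As in~\citep{ACZ,HN}, for $z=(x,v)\in\R^{2d}$ we also use the twisted norm
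\begin{equation}\label{eq:norm}
    \|z\|^2\coloneqq|x|^2+|x+2\gamma^{-1}v|^2\leq 8(1\vee\gamma^{-2})|z|^2 .
\end{equation}
A coupling of two probability measures $\mu,\nu$ on $\R^{2d}$ has \emph{range $r$} if it is concentrated on $\{(y,y'):\|y-y'\|\leq r\}$. We denote by $\mu\wedge\nu$ the largest measure below both $\mu$ and $\nu$, and by $|\mu\wedge\nu|$ its mass.

The Kullback--Leibler divergence is $\KL(\mu|\nu)=\int\log\frac{\dd\mu}{\dd\nu}\,\dd\mu$ if $\mu\ll\nu$, and $\infty$ otherwise. We use three textbook properties. It is jointly convex. It does not increase when the same map or Markov kernel is applied to both arguments (data processing). Finally, it satisfies the Bretagnolle--Huber inequality~\citep[Lemma 2.6]{Tsy}
\begin{equation}\label{eq:bh}
    |\mu\wedge\nu|\geq\tfrac12\Big(\int\sqrt{\dd\mu\,\dd\nu}\Big)^2\geq\tfrac12\e^{-\KL(\mu|\nu)},
\end{equation}
whose two steps are the inequalities of Cauchy--Schwarz and Jensen.

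The following assumption is in force throughout.
\begin{assumption}\label{ass}
    We have $U\in C^2(\R^d)$, and for some $L,m,R>0$
    \[
        -LI\preceq\nabla^2U(x)\preceq LI\quad\text{for all }x,\qquad
        \nabla^2U(x)\succeq mI\quad\text{for }|x|\geq R .
    \]
    The friction satisfies $\gamma^2\geq 2L$.
\end{assumption}
The conditions on $U$ are those of~\citep{HN}. They imply that $m\leq L$ and that~\eqref{eq:uld} has a Lipschitz drift, hence a strong solution which is unique pathwise and in law. The friction condition $\gamma^2>2(L+m)^2/m$ of~\citep{HN} implies ours, since $(L+m)^2\geq4Lm$.

\section{Proof of the main result}
\subsection{Set-up}
For $t>0$ and $r\geq0$ we study
\[
    K(t,r)\coloneqq\sup_{\|z-z'\|\leq r}\KL(\delta_zP_t|\delta_{z'}P_t),
\]
which is non-decreasing in $r$. If $\Gamma$ is a coupling of $\mu$ and $\nu$ of range $r$, then joint convexity gives
\begin{equation}\label{eq:convex}
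    \KL(\mu P_t|\nu P_t)\leq\int\KL(\delta_yP_t|\delta_{y'}P_t)\,\Gamma(\dd y,\dd y')\leq\Gamma(y\neq y')\,K(t,r),
\end{equation}
because the integrand vanishes on the diagonal. We fix the constants
\begin{equation}\label{eq:constants}
    \lambda\coloneqq\frac{m}{2\gamma},\qquad
    \Rc\coloneqq\frac{8LR}{m},\qquad
    \chi\coloneqq\frac{m}{48\gamma}\,\e^{-304L\Rc^2}.
\end{equation}

\paragraph{Proof outline}
\begin{enumerate}
    \item Synchronous coupling reduces a distance of $4\Rc$ to $2\Rc$ in a fixed time. At the price of returning to $4\Rc$, half of the common mass of the two laws can be put on the diagonal.
    \item Girsanov's theorem bounds $K(t,r)$ by a multiple of $r^2$. By~\eqref{eq:bh} this bounds the common mass from below.
    \item By~\eqref{eq:convex}, $K(t,4\Rc)$ then decays geometrically. Every other distance reduces to this one.
\end{enumerate}

\subsection{Coupling construction}
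The first lemma is the usual computation for convex potentials, with the non-convex region treated as a bounded error. A related estimate is~\citep[Lemma 4.4]{HN}.

\begin{lemma}[Synchronous coupling]\label{lem:sync}
    For all $z,z'\in\R^{2d}$ and $t\geq0$, the laws $\delta_zP_t$ and $\delta_{z'}P_t$ have a coupling of range $\e^{-\lambda t}\|z-z'\|+\Rc$.
\end{lemma}
\begin{proof}
    Let $Z,Z'$ solve~\eqref{eq:uld} from $z,z'$ with the same Brownian motion. The difference $(x,v)=Z_t-Z'_t$ is continuously differentiable in $t$, with
    \[
        \dot x=v,\qquad\dot v=-\gamma v-g,\qquad g=\Big(\int_0^1\nabla^2U(X'_t+\theta x)\,\dd\theta\Big)x .
    \]
    Let $H$ be the matrix obtained from this integral by replacing the integrand with $mI$ whenever $|X'_t+\theta x|<R$. Then $mI\preceq H\preceq LI$. A segment meets a ball of radius $R$ in length at most $2R$, so $|g-Hx|\leq2R(L+m)\leq m\Rc/2$.

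    Put $p=x+2\gamma^{-1}v$ and $\rho=\|(x,v)\|$, so that $\rho^2=|x|^2+|p|^2$. By polarization and $\gamma^2\geq2L$,
    \[
        2\inner{p}{Hx}=\inner{x}{Hx}+\inner{p}{Hp}-4\gamma^{-2}\inner{v}{Hv}\geq m\rho^2-2|v|^2 .
    \]
    Since $\dot p=-v-2\gamma^{-1}g$ and $|p|\leq\rho$, we obtain
    \[
        \frac{\dd}{\dd t}\rho^2=-\frac4\gamma\big(|v|^2+\inner{p}{g}\big)
        \leq-\frac{2m}{\gamma}(\rho^2-\Rc\rho)\leq-2\lambda(\rho^2-\Rc^2).
    \]
    Gr\"onwall's lemma gives $\|Z_t-Z'_t\|^2\leq\e^{-2\lambda t}\|z-z'\|^2+\Rc^2$.
\end{proof}

The second lemma does not involve the dynamics. If a transport plan moves mass from $y$ to $w$ and also from $w$ to $y'$, we may instead leave the mass at $w$ where it is and send the mass at $y$ directly to $y'$.

\begin{lemma}[Rerouting]\label{lem:reroute}
    If $\mu$ and $\nu$ have a coupling $\Gamma$ of range $r$, then they have a coupling $\tilde\Gamma$ of range $2r$ with $\tilde\Gamma(y=y')\geq\frac12|\mu\wedge\nu|$.
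\end{lemma}
\begin{proof}
    Disintegrate $\Gamma$ with respect to each of its marginals,
    \[
        \Gamma=\int\delta_w\otimes F_w\,\mu(\dd w)=\int B_w\otimes\delta_w\,\nu(\dd w),
    \]
    where $F$ and $B$ are Markov kernels. With $\sigma=\frac12(\mu\wedge\nu)$, define
    \[
        \tilde\Gamma\coloneqq\Gamma+\int\big(\delta_w\otimes\delta_w+B_w\otimes F_w-\delta_w\otimes F_w-B_w\otimes\delta_w\big)\,\sigma(\dd w).
    \]
    Both marginals of the integrand vanish, so $\tilde\Gamma$ has marginals $\mu$ and $\nu$. As $\sigma\leq\mu/2$ and $\sigma\leq\nu/2$, each of the two subtracted terms integrates to a measure below $\Gamma/2$. Hence $\tilde\Gamma\geq\int\delta_w\otimes\delta_w\,\sigma(\dd w)$, which shows that $\tilde\Gamma$ is non-negative and has the claimed mass on the diagonal. Finally, for $\sigma$-almost every $w$, both $B_w$ and $F_w$ are concentrated within distance $r$ of $w$. By the triangle inequality $\tilde\Gamma$ has range $2r$.
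\end{proof}

\subsection{A bound without decay}
Following~\citep{GW}, we join two initial points by adding a deterministic function to one trajectory.

\begin{lemma}\label{lem:bridge}
    For all $T\geq s>0$ and $r\geq0$,
    \[
        K(T,r)\leq A(s)r^2,\qquad\text{where}\quad A(s)\coloneqq\frac{s}{4\gamma}\Big(\frac5{s^2}+\frac{5\gamma}{s}+L\Big)^2 .
    \]
\end{lemma}
\begin{proof}
    By data processing we may take $T=s$. Let $(x,v)=z'-z$ with $\|(x,v)\|\leq r$, and for $t\in[0,s]$ set
    \[
        y_t=x+\gamma^{-1}(1-\e^{-\gamma t})v,\qquad\phi_t=\tfrac12\big(1+\cos(\pi t/s)\big),\qquad h_t=\phi_ty_t .
    \]
    Then $(h_0,\dot h_0)=(x,v)$ and $(h_s,\dot h_s)=0$. The point $y_t$ lies on the segment from $x$ to $x+2\gamma^{-1}v$, and both endpoints have Euclidean norm at most $r$. Thus $|y_t|\leq r$ and $|\dot y_t|\leq|v|\leq\gamma r$.

    Let $Z$ solve~\eqref{eq:uld} from $z$ under a probability measure $\PP$, and put $Z^\aux_t=Z_t+(h_t,\dot h_t)$. Then $Z^\aux_0=z'$ and $Z^\aux_s=Z_s$, and $Z^\aux$ solves~\eqref{eq:uld} with the additional drift
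    \[
        u_t=\ddot h_t+\gamma\dot h_t+\nabla U(X_t+h_t)-\nabla U(X_t)
    \]
    in the velocity. From $\ddot y+\gamma\dot y=0$ we get $\ddot h+\gamma\dot h=(\ddot\phi+\gamma\dot\phi)y+2\dot\phi\dot y$, and therefore
    \[
        |u_t|\leq\big(|\ddot\phi_t|+3\gamma|\dot\phi_t|+L\big)r\leq\Big(\frac5{s^2}+\frac{5\gamma}{s}+L\Big)r .
    \]
    As $u$ is adapted and bounded, Girsanov's theorem applies. Under the probability measure $\QQ$ given by
    \[
        \frac{\dd\QQ}{\dd\PP}=\exp\Big(-\frac1{\sqrt{2\gamma}}\int_0^s\inner{u_t}{\dd W_t}-\frac1{4\gamma}\int_0^s|u_t|^2\,\dd t\Big),
    \]
    the process $W+(2\gamma)^{-1/2}\int_0^{\cdot}u_t\,\dd t$ is a Brownian motion on $[0,s]$, and $Z^\aux$ solves~\eqref{eq:uld} driven by it. So the random variable $Z_s=Z^\aux_s$ has law $\delta_zP_s$ under $\PP$ and law $\delta_{z'}P_s$ under $\QQ$. By data processing,
    \[
        \KL(\delta_zP_s|\delta_{z'}P_s)\leq\KL(\PP|\QQ)=\frac1{4\gamma}\E_{\PP}\int_0^s|u_t|^2\,\dd t\leq A(s)r^2.\qedhere
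    \]
\end{proof}

\subsection{Contraction for \texorpdfstring{$r=4\Rc$}{r=4R}}
\begin{lemma}\label{lem:decay}
    For all $\delta>0$ and $t\geq0$ we have $K(\delta+t,4\Rc)\leq25A(\delta)\Rc^2\e^{-4\chi t}$.
\end{lemma}
\begin{proof}
    Set $\tau=3\gamma/m$ and $\varepsilon=\frac14\e^{-304L\Rc^2}$, so that $\e^{-\lambda\tau}\leq\frac14$ and $\varepsilon/\tau=4\chi$. Let $\|z-z'\|\leq4\Rc$, and write $\mu=\delta_zP_\tau$ and $\nu=\delta_{z'}P_\tau$.

    We have $\tau\geq\gamma/L$, and $A(\gamma/L)=\frac L4(5L/\gamma^2+6)^2\leq19L$. Lemma~\ref{lem:bridge} therefore gives $\KL(\mu|\nu)\leq304L\Rc^2$, and~\eqref{eq:bh} gives $|\mu\wedge\nu|\geq2\varepsilon$. By Lemma~\ref{lem:sync}, $\mu$ and $\nu$ have a coupling of range $2\Rc$. By Lemma~\ref{lem:reroute}, they have one of range $4\Rc$ with mass at least $\varepsilon$ on the diagonal. Inserting it in~\eqref{eq:convex} and taking the supremum over $z,z'$, we find
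    \begin{equation}\label{eq:recursion}
        K(\tau+s,4\Rc)\leq(1-\varepsilon)K(s,4\Rc),\qquad s>0 .
    \end{equation}
    Now apply~\eqref{eq:recursion} $n=\lfloor t/\tau\rfloor$ times, and then Lemma~\ref{lem:bridge} at the remaining time $\delta+t-n\tau\geq\delta$. This yields $K(\delta+t,4\Rc)\leq16(1-\varepsilon)^nA(\delta)\Rc^2$. The claim follows since $(1-\varepsilon)^n\leq(1-\varepsilon)^{t/\tau-1}\leq\frac43\e^{-4\chi t}$.
\end{proof}

\subsection{Putting everything together}
\begin{theorem}\label{thm:main}
    Under Assumption~\ref{ass}, for all $T>\delta>0$ and $z,z'\in\R^{2d}$,
    \[
        \KL(\delta_zP_T|\delta_{z'}P_T)\leq C\e^{-\chi T}|z-z'|(\Rc\vee|z-z'|),
    \]
    where $\Rc=8LR/m$, the rate $\chi>0$ is given by~\eqref{eq:constants}, and $C=40(1\vee\gamma^{-2})A(\delta)\e^{\chi\delta}$. None of the constants depends on $d$, and only $C$ depends on $\delta$.
\end{theorem}
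\begin{proof}
    Write $T=\delta+2t$ and $r=\|z-z'\|$. Lemma~\ref{lem:sync} at time $t$ and~\eqref{eq:convex} give
    \[
        K(T,r)\leq K(\delta+t,\,\e^{-\lambda t}r+\Rc).
    \]
    If $\e^{-\lambda t}r\geq\Rc$, then by Lemma~\ref{lem:bridge} the right-hand side is at most $4A(\delta)\e^{-2\lambda t}r^2$.

    If $\e^{-\lambda t}r<\Rc$, then by Lemma~\ref{lem:decay} it is at most $25A(\delta)\Rc^2\e^{-4\chi t}$. We also have $K(T,r)\leq A(\delta)r^2$ by Lemma~\ref{lem:bridge}. The geometric mean of these two bounds gives $K(T,r)\leq5A(\delta)\e^{-2\chi t}\Rc r$.

    Since $\chi\leq\lambda$, in both cases
    \[
        K(T,r)\leq5A(\delta)\e^{-\chi(T-\delta)}\,r(\Rc\vee r),
    \]
    and~\eqref{eq:norm} converts this into the stated bound.
\end{proof}

\begin{remark}
    As in~\citep{HN}, $\Rc$ is polynomial in the parameters, $\chi$ is exponentially small in them, and $C$ is of order $\delta^{-3}$ as $\delta\to0$. Here, as there, the friction has to be counted among the parameters. Indeed, let $U(x)=m|x|^2/2$ and $\gamma^2>4m$, and let $\theta\leq2m/\gamma$ be the smaller root of $\theta^2-\gamma\theta+m$. For $z-z'=(x,-\theta x)$ the two laws at time $t$ are Gaussian with a common, bounded covariance, and their means differ by $\e^{-\theta t}(z-z')$. Hence no rate larger than $4m/\gamma$ is possible.
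\end{remark}

\subsection{Harnack inequalities}\label{sec:harnack}
The dual form of the theorem follows in the standard way.
\begin{corollary}[Logarithmic Harnack inequality]
    In the setting of Theorem~\ref{thm:main}, every bounded measurable $f:\R^{2d}\to(0,\infty)$ satisfies
    \[
        P_T\log f(z)\leq\log P_Tf(z')+C\e^{-\chi T}|z-z'|(\Rc\vee|z-z'|).
    \]
\end{corollary}
\begin{proof}
    The Donsker--Varadhan inequality states that $\int g\,\dd\mu\leq\KL(\mu|\nu)+\log\int\e^g\,\dd\nu$ for bounded measurable $g$. Apply it with $\mu=\delta_zP_T$, $\nu=\delta_{z'}P_T$ and $g=\log(f+1/n)\geq\log f$, use Theorem~\ref{thm:main}, and let $n\to\infty$.
\end{proof}

\section{Conclusion, limitations and future work}
The long-time reverse transportation inequality for~\eqref{eq:uld} follows from two estimates, neither of which tends to zero in time: contraction up to an additive constant (Lemma~\ref{lem:sync}) and a finite-time entropy bound (Lemma~\ref{lem:bridge}). Rerouting turns them into the recursion~\eqref{eq:recursion}. Apart from the Markov property, nothing else about the dynamics is used.

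\paragraph{Limitations and future work}
We have not optimized the constants. The proof in~\citep{HN} inherits the particular rate of~\citep{Schuh}, whereas ours gives the rate in~\eqref{eq:constants}, which we do not claim to be as large. Like the bound of~\citep{HN}, Theorem~\ref{thm:main} is linear in $|z-z'|$ at small distances; for quadratic bounds and R\'enyi divergences see~\citep{LMW}. Since Lemma~\ref{lem:reroute} makes no reference to continuous time, it may also be useful for discretizations of~\eqref{eq:uld}.

\end{document}
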